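\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathsf V}
\newcommand{\UPA}{\tilde U^{\mathrm{PA}}}

\title[Regret of Heteroscedastic GP-UCB]{Regret of Heteroscedastic GP-UCB\\ via the Power Series of the Arcsine Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the regret theorem of Mallick, Vora, Grammatico and Mohajerin Esfahani for the dynamic principal-agent problem. It states that \texttt{Heteroscedastic GP-UCB} has regret $\mathcal O(\sqrt T(\log T)^{m+1})$ whenever the principal's utility lies in the reproducing kernel Hilbert space (RKHS) of the arcsine kernel. We first prove this statement in a few lines, by showing that it is vacuous: no principal's utility lies in that space. We then prove the bound for every function that does lie in the space, under the noise non-degeneracy condition of the theorem that the original proof invokes. Putting a truncated power series over a common denominator replaces all of the spectral theory. We also prove the confidence bound that the original argument imports, for the same algorithm and without assuming strictly sub-Gaussian noise.
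\end{abstract}
\maketitle

\section{Introduction}
We study a principal who learns, by repeated trials, how to pay an agent whose actions are hidden. Mallick et al.~\cite{MVGM} smooth this problem with a random shock to the agent's utility and treat it as a kernelized bandit.

Formally, a contract is a vector $x\in\X:=[0,1]^m$ of payments, one per outcome. For an objective $f:\X\to\mathbb R$, the regret of the contracts $x_1,\dots,x_T$ is
\[
\tilde R_T:=\sum_{t=1}^T\Big(\max_{\X}f-f(x_t)\Big).
\]
The main theorem of \cite{MVGM} (Theorem~4.5 there) takes $f$ to be the principal's expected utility $\UPA$. It assumes that $\UPA$ has norm at most $B$ in the RKHS $\HH_k$ of the arcsine kernel, and concludes that \texttt{Heteroscedastic GP-UCB} satisfies
\begin{equation}\label{eq:goal}
\mathbb P\Big[\tilde R_T\le\mathcal O\big(\sqrt T(\log T)^{m+1}\big)\Big]\ge1-\delta .
\end{equation}
Our aim is an elementary proof.

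\subsection{Related literature}
\textit{Information gain.} Srinivas et al.~\cite{SKKS} reduce the regret of GP-UCB to a log-determinant, and we use their optimism argument. Splitting a kernel into a low-rank part and a small remainder is a known way to bound its spectrum or this determinant \cite{Belkin,VKP,JAT,MS}. The closest work is by Janz, Akhavan and Tsybakov \cite[Corollaries~3 and~11]{JAT}. They cover analytic kernels, and obtain the splitting from the sampling inequalities of \cite{RZ}. For the Gaussian kernel, Taylor truncation gives it directly \cite{CKS}.

\textit{Confidence bounds.} The algorithm's radius comes from the method of mixtures \cite{APS,KK}. We use the sharper likelihood-ratio form of that method \cite{FR,KKMM}. Our appendix also borrows the covering of optimistic estimates from \cite{JYWJ}, and the standard count of rounds with a wide posterior (see, e.g., \cite{ZHFG}).

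\textit{Functions outside an RKHS.} Nonzero polynomials are known to lie outside the Gaussian RKHS, and similar results hold for other stationary kernels \cite{Minh,DZ}. We combine an obstruction of this kind with the classical fact that a common shift of all payments preserves best responses (see, e.g., \cite{ASZ}).

\subsection{Contributions}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Model: The theorem as stated.} We show that $\UPA\notin\HH_k$ in every instance (Theorem~\ref{thm:vac}). This proves the theorem of \cite{MVGM} with no added assumption, and shows that it covers no contracting problem.
\item \textbf{Kernel: A short proof of the rate.} We prove \eqref{eq:goal} for every $f\in\HH_k$ with non-degenerate noise (Theorem~\ref{thm:regret}). The kernel enters through a count of monomials (Lemma~\ref{lem:rank}). No integral operator or sampling inequality is needed.
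\item \textbf{Algorithm: The imported confidence bound.} The hypotheses of the bound cited in \cite{MVGM} are not met there. We therefore prove the bound that is needed (Proposition~\ref{prop:conf}). This is the only purpose of the appendix.
\end{enumerate}

\section{Principal-Agent Feedback Model}
Each of finitely many actions $a$ has a cost $c(a)$, a probability vector $p(a)$ over the $m$ outcomes, and an embedding $e(a)$. Given a random shock $w$, the agent's response and the principal's utility are
\begin{equation}\label{eq:model}
\begin{aligned}
\tilde a^\star(x,w)&=\arg\max_a\big\{\langle x,p(a)\rangle-c(a)+\langle w,e(a)\rangle\big\},\\
\UPA(x)&=\E_w\big\langle v-x,\,p(\tilde a^\star(x,w))\big\rangle .
\end{aligned}
\end{equation}
Here $v\in[0,1]^m$ lists the values of the outcomes, and outcome $i$ yields the reward $(v-x)_i$. As in \cite{MVGM}, $e$ is injective and $w$ has a density, so the response is almost surely unique.

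For hyperparameters $\sigma_\varsigma,\sigma_v,\sigma_b>0$ and $x\in\mathbb R^m$, put
\[
r(x):=\sqrt{1+\sigma_b^2+\sigma_v^2|x|^2},\qquad z(x):=\frac{(\sigma_vx,\sigma_b)}{r(x)}\in\mathbb R^{m+1}.
\]
Then $|z(x)|^2=1-r(x)^{-2}<1$. The arcsine kernel is
\begin{equation}\label{eq:series}
k(x,y)=\frac{2\sigma_\varsigma^2}{\pi}\arcsin\langle z(x),z(y)\rangle
=\sum_{j\ge0}b_j\langle z(x),z(y)\rangle^{2j+1},
\end{equation}
where $b_j\ge0$ and $\sum_jb_j=\sigma_\varsigma^2$. The noise variance is learned with a Gaussian kernel $k^v(x,y)\propto e^{-\gamma|x-y|^2}$.

In round $t$ the learner draws $\ell\ge2$ samples at $x_t$ and records their mean $\hat y_t$ and unbiased sample variance $\hat v_t$. The noise assumptions of \cite{MVGM} are as follows.

\begin{assumption}[Noise]\label{ass:noise}
Given the past, the samples are independent copies of $f(x_t)+\varepsilon$, where $\varepsilon$ has mean zero and variance $\V(x_t)$, and $\varepsilon^2\le\chi$. We have $\|\V\|_{\HH_{k^v}}\le B_v$. The error $\hat v_t-\V(x_t)$ is conditionally $\rho_\eta(x_t)$-sub-Gaussian for a known function $\rho_\eta$.
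\end{assumption}

Throughout, $B,B_v>0$ and $\delta\in(0,1)$. The letter $C$ denotes constants that may depend on all fixed parameters, including $m$ and $\delta$, but not on time or on the run. An unmarked norm of a function is its RKHS norm.

\subsection{State-of-the-art results}
The proof in \cite{MVGM} shows that $k$ is analytic and cites the decay of eigenvalues of analytic integral operators. It sums their tail with the incomplete gamma function, and converts the tail into an information gain by \cite[Theorem~8]{SKKS}. The result is inserted into the regret theorem of Makarova et al.~\cite[Theorem~1]{MUBK}. Section~\ref{sec:kernel} replaces every step before the last.

\subsection{Main technical challenges}\label{sec:challenges}
The last step also needs care. The theorem of \cite{MUBK} assumes that the variance is bounded away from zero and is itself a sub-Gaussian variance proxy. Neither condition follows from Assumption~\ref{ass:noise}, and the second fails whenever the noise has a nonzero third moment. Moreover, the algorithm refits the noise levels of old samples in every round, whereas the underlying martingale bound \cite{KK} needs each level to be fixed before its sample is drawn. For these reasons we do not rely on \cite{MUBK}.

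\section{Main Result I: The Theorem as Stated}
\begin{theorem}[The utility is not in the RKHS]\label{thm:vac}
For every instance of \eqref{eq:model} and all hyperparameters, $\UPA\notin\HH_k$. Consequently \cite[Theorem~4.5]{MVGM} holds, vacuously.
\end{theorem}
\begin{proof}
By \eqref{eq:series}, $x\mapsto(\sqrt{b_j}\,z(x)^{\otimes(2j+1)})_{j\ge0}$ is a feature map of $k$. Hence every $f\in\HH_k$ equals $F\circ z$ on $\X$, where
\[
F(\zeta)=\sum_j\sqrt{b_j}\,\langle\theta_j,\zeta^{\otimes(2j+1)}\rangle,\qquad\sum_j|\theta_j|^2<\infty .
\]
On the unit ball of $\mathbb C^{m+1}$, the $j$th term is a polynomial bounded by $\sqrt{b_j}\,|\theta_j|$. These bounds are summable by Cauchy--Schwarz, so $F$ is bounded and holomorphic on the open ball. With $\mathbf 1=(1,\dots,1)$, the function $s\mapsto F(z(s\mathbf 1))$ is therefore bounded and real-analytic on all of $\mathbb R$.

The contract $s\mathbf 1$ pays $s$ for every outcome, so the agent's response does not depend on $s$. Thus $\UPA(s\mathbf 1)=\UPA(0)-s$ for $s\in[0,1]$. If $\UPA=F\circ z$ on $\X$, the identity theorem gives $F(z(s\mathbf 1))=\UPA(0)-s$ for all real $s$. This contradicts boundedness.
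\end{proof}

\section{Main Result II: Sub-linear Regret on the Whole RKHS}
The argument of \cite{MVGM} uses nothing about the objective except its RKHS norm. We now prove the bound for an arbitrary $f\in\HH_k$, where it has content.

\subsection{Kernel truncation}\label{sec:kernel}
The rank of a kernel $\kappa$ is the dimension of the span of the functions $\kappa(\cdot,y)$.

\begin{lemma}[Low-rank truncation]\label{lem:rank}
Let $\kappa\in\{k,k^v\}$ and $n\ge2$. On $\X$ we have $\kappa=\kappa'+\kappa''$, where both kernels are positive semidefinite, $\operatorname{rank}\kappa'\le C(\log n)^m$, and $|\kappa''|\le1/n$.
\end{lemma}
\begin{proof}
For $k$, let $\kappa'$ consist of the terms $j\le d$ in \eqref{eq:series}. Every term is positive semidefinite, and $|\kappa''|\le\sigma_\varsigma^2\varrho^d$ with $\varrho:=\max_\X|z|^2<1$. For $j\le d$,
\[
\langle z(x),z(y)\rangle^{2j+1}=\frac{\big(r(x)^2\big)^{d-j}\,\big\langle(\sigma_vx,\sigma_b),z(y)\big\rangle^{2j+1}}{r(x)^{2d+1}} .
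\]
The denominator depends on neither $j$ nor $y$. The numerator is a polynomial of degree at most $2d+1$ in the $m$ coordinates of $x$. Hence $\operatorname{rank}\kappa'\le(2d+2)^m$.

For $k^v$, truncate $e^{-\gamma|x|^2}e^{-\gamma|y|^2}\sum_j(2\gamma\langle x,y\rangle)^j/j!$ after $j=d$. The rank is at most $(d+1)^m$ and the remainder is at most $C2^{-d}$. In both cases take $d=\lceil C\log n\rceil$.
\end{proof}

\begin{proposition}[Log-determinant bound]\label{prop:det}
Let $n\ge2$, and let $K$ be the Gram matrix of $k$ or $k^v$ at $t\le n$ points of $\X$. If $\Sigma$ is diagonal with entries at least $1/n$, then
\[
\log\det(I+\Sigma^{-1}K)\le C(\log n)^{m+1}.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:rank} with $n^3$ in place of $n$. Then $K$ is within $n^{-2}$, in operator norm, of a matrix of rank $D\le C(\log n)^m$. So at most $D$ eigenvalues of $K$ exceed $n^{-2}$, and none exceeds $\operatorname{tr}K\le Cn$. The determinant equals $\det(I+K^{1/2}\Sigma^{-1}K^{1/2})$, which is nonincreasing in $\Sigma$. Its logarithm is therefore at most
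\[
\log\det(I+nK)\le D\log(1+Cn^2)+1.\qedhere
\]
\end{proof}

\subsection{Description of the algorithm}
Take a kernel $\kappa$, points $x_1,\dots,x_t$, data $y_{1:t}$ and positive \emph{levels} $\Sigma=\operatorname{diag}(u_1,\dots,u_t)$. Let $K_t$ be the Gram matrix and $\kappa_t(x):=(\kappa(x_s,x))_{s\le t}$. The associated \emph{fit} is
\begin{gather*}
\mu_t(x)=\kappa_t(x)^\top(K_t+\Sigma)^{-1}y_{1:t},\qquad
\sigma_t^2(x)=\kappa(x,x)-\kappa_t(x)^\top(K_t+\Sigma)^{-1}\kappa_t(x),\\
\Gamma_t=\log\det(I+\Sigma^{-1}K_t),\qquad
\beta_t=\sqrt{\Gamma_t+2\log(1/\delta)}+B .
\end{gather*}
\texttt{Heteroscedastic GP-UCB}, with $\lambda=1$, starts at an arbitrary $x_1$. After round $t$ it does the following.
\begin{enumerate}
\item Fit the data $\hat v_s$ with kernel $k^v$, levels $\rho_\eta^2(x_s)$ and $B_v$ in place of $B$. Marking this fit by a superscript $v$, set
\[
\hat u_t(x):=\min\{\mu^v_{t-1}(x)+\beta^v_t\sigma^v_{t-1}(x),\,\chi\}/\ell .
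\]
\item Fit the data $\hat y_s$ with kernel $k$ and levels $\hat u_t(x_1),\dots,\hat u_t(x_t)$.
\item Choose $x_{t+1}\in\arg\max_\X(\mu_t+\beta_t\sigma_t)$.
\end{enumerate}
As printed in \cite{MVGM}, the radius in step~(3) depends on the point being chosen. We read it as computed from the rounds already observed. If some level in step~(2) is not positive, any choice of $x_{t+1}$ is allowed.

We need two standard facts about fits. Put $\|g\|_t^2:=\|g\|^2+\sum_{s\le t}g(x_s)^2/u_s$ and $\phi(x):=\kappa(\cdot,x)$. The Woodbury identity gives
\begin{equation}\label{eq:sigma}
\sigma_t(x)=\Big\|\Big(I+\sum_{s\le t}\frac{\phi(x_s)\otimes\phi(x_s)}{u_s}\Big)^{-1/2}\phi(x)\Big\|=\max_{\|g\|_t\le1}g(x).
\end{equation}
So adding points or lowering levels cannot increase $\sigma_t$. In particular, step~(2) has $\sigma_t\le\bar\sigma_t$, where $\bar\sigma_t$ belongs to the fit with kernel $k$ and all levels equal to $\bar u:=\chi/\ell$.

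Second, Schur complements give $\Gamma_T=\sum_{s\le T}\log(1+\sigma_{s-1}^2(x_s)/u_s)$. For any one sequence of levels lying between two positive constants, Proposition~\ref{prop:det} then yields
\begin{equation}\label{eq:potential}
\sum_{s\le T}\sigma_{s-1}^2(x_s)\le C\,\Gamma_T\le C(\log T)^{m+1}\qquad(T\ge2).
\end{equation}

\subsection{Regret bound}
We call the noise \emph{non-degenerate} if $\inf_\X\V>0$ and $\sup_\X\rho_\eta<\infty$. Both conditions belong to the setting of \cite[Theorem~1]{MUBK}, on which the proof in \cite{MVGM} rests.

\begin{proposition}[Confidence bound]\label{prop:conf}
Let $\|f\|_{\HH_k}\le B$, and let the noise be non-degenerate and satisfy Assumption~\ref{ass:noise}. There is a constant $t_0$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
\hat u_t\ge1/t\quad\text{and}\quad|\mu_t-f|\le\beta_t\sigma_t\qquad\text{on $\X$, for all $t\ge t_0$.}
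\end{equation}
\end{proposition}
Appendix~\ref{app:conf} contains the proof.

\begin{theorem}[Sub-linear regret]\label{thm:regret}
Under the hypotheses of Proposition~\ref{prop:conf},
\[
\mathbb P\Big[\tilde R_T\le C\sqrt T(\log T)^{m+1}\ \text{ for all }T\ge2\Big]\ge1-\delta .
\]
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:conf} holds, and let $t_0\le t<T$. By the choice of $x_{t+1}$,
\[
\max_\X f\le\mu_t(x_{t+1})+\beta_t\sigma_t(x_{t+1})\le f(x_{t+1})+2\beta_t\bar\sigma_t(x_{t+1}).
\]
Proposition~\ref{prop:det} with $n=T$ gives $\beta_t^2\le C(\log T)^{m+1}$. Each of the first $t_0$ rounds costs at most $2B\sigma_\varsigma$. By Cauchy--Schwarz and \eqref{eq:potential},
\[
\tilde R_T\le2B\sigma_\varsigma t_0+C\Big(T(\log T)^{m+1}\sum_{s\le T}\bar\sigma_{s-1}^2(x_s)\Big)^{1/2}\le C\sqrt T(\log T)^{m+1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:floor}
If the interval $|\mu_t-f|\le\beta_t\sigma_t$ is taken as given, this argument needs no lower bound on $\V$. Indeed, suppose only that $\inf_\X\rho_\eta>0$, and put $b:=\beta_t^v-B_v\ge\sqrt{2\log(1/\delta)}$. On the event of Lemma~\ref{lem:mix} with $\alpha=\delta$,
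\[
\mu^v_{t-1}+\beta^v_t\sigma^v_{t-1}\ge\V+\big(b+B_v-\sqrt{b^2+B_v^2}\big)\sigma^v_{t-1}\ge\tfrac12\min\{b,B_v\}\,\sigma^v_{t-1}.
\]
Testing \eqref{eq:sigma} on a multiple of $k^v(\cdot,x)$ gives $\sigma^v_{t-1}(x)\ge1/(C\sqrt t)$. Hence $\hat u_t\ge1/t$ for large $t$.
\end{remark}

\section{Limitations and Future Work}
\textit{Vanishing variance.} Theorem~\ref{thm:vac} makes no assumption on the noise, but Theorem~\ref{thm:regret} requires non-degeneracy. For general $f\in\HH_k$, we have not proved the second inequality in \eqref{eq:conf} when $\V$ has zeros. The argument of \cite{MVGM} does not cover that case either. We have also made no attempt to keep $t_0$ small.

\textit{Contracts.} By Theorem~\ref{thm:vac}, a guarantee for actual contracting problems needs another kernel or an analysis of misspecification. It must also deal with vanishing variance, since the contract $x=v$ always yields the reward zero.

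\appendix
\section{Technical Proofs}
\subsection{Auxiliary lemma}
Consider any fit with data $y_s=f(x_s)+\xi_s$, where $f\in\HH_\kappa$, and put
\[
\Lambda_t(g):=\sum_{s\le t}\frac{2g(x_s)\xi_s-g(x_s)^2}{u_s}.
\]
The function $\mu_t$ minimizes $\|h\|^2+\sum_{s\le t}(y_s-h(x_s))^2/u_s$ over $h\in\HH_\kappa$, with minimum $y_{1:t}^\top(K_t+\Sigma)^{-1}y_{1:t}$. Setting $h=f+g$ and completing the square gives
\begin{equation}\label{eq:square}
\Lambda_t(g)-\|f+g\|^2=\|\mu_t-f\|_t^2-\|f\|^2-\|g-(\mu_t-f)\|_t^2 .
\end{equation}
Let $M_t$ be the density of $\mathcal N(0,K_t+\Sigma)$ divided by that of $\mathcal N((f(x_s))_{s\le t},\Sigma)$, both evaluated at $y_{1:t}$, with $M_0=1$. Writing out the densities, and then conditioning them on the earlier coordinates, gives
\begin{align}
2\log M_t&=\|\mu_t-f\|_t^2-\|f\|^2-\Gamma_t,\label{eq:M}\\
\frac{M_s}{M_{s-1}}&=\E_Z\exp\Big(\frac{2Z\xi_s-Z^2}{2u_s}\Big),\qquad Z\sim\mathcal N\big((\mu_{s-1}-f)(x_s),\,\sigma_{s-1}^2(x_s)\big).\label{eq:ratio}
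\end{align}
These identities are algebraic and assume nothing about $\xi_s$. Below, $\E_{s-1}$ denotes expectation given the first $s-1$ rounds, and \emph{predictable} means determined by those rounds. The next lemma is known \cite{FR,KKMM}.

\begin{lemma}[Method of mixtures]\label{lem:mix}
Suppose that $x_s,u_s$ are predictable and $\E_{s-1}e^{\omega\xi_s}\le e^{\omega^2u_s/2}$ for all real $\omega$. With probability at least $1-\alpha$,
\[
\|\mu_t-f\|_t^2\le\Gamma_t+\|f\|^2+2\log(1/\alpha)\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ratio} with $\omega=Z/u_s$, the process $M_t$ is a nonnegative supermartingale. By Ville's inequality it stays below $1/\alpha$ with probability at least $1-\alpha$. Now use \eqref{eq:M}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conf}}\label{app:conf}
The algorithm's $\beta_t^2$ exceeds the bound of Lemma~\ref{lem:mix} by a cross term of order at least $\sqrt{\log t}$. We show that refitting the levels costs only a power of $\log\log t$.

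Put $\nu:=\V/\ell$ and $\nu_0:=\inf\nu>0$. The noise $\xi_s:=\hat y_s-f(x_s)$ has conditional mean zero and variance $\nu(x_s)\le\bar u$, and $\xi_s^2\le\chi$. The usual formula for the variance of a sample variance gives $\rho_\eta^2\ge2\V^2/(\ell(\ell-1))$. So the levels of the variance fit lie between positive constants.

It suffices to show that, for all large $T$, with probability at least $1-6/\log T$,
\begin{equation}\label{eq:block}
\hat u_t\ge\nu_0\quad\text{and}\quad\|\mu_t-f\|_t\le\beta_t\qquad\text{for all }t\in[\sqrt T,T].
\end{equation}
Indeed, for $T=2^{2^j}$ these intervals cover all large $t$ and the failure probabilities are summable. Then \eqref{eq:conf} follows from \eqref{eq:sigma}.

Fix a large $T$ and put $P:=(\log T)^{2m+2}$. Consider any fit whose levels lie between positive constants. For $t\le T$, Proposition~\ref{prop:det} gives $\Gamma_t\le C\sqrt P$. For $t\ge\sqrt T$, we have $\Gamma_t\ge\log(1+\operatorname{tr}\Sigma^{-1}K_t)\ge\frac14\log T$. Hence
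\begin{equation}\label{eq:slack}
\Gamma_t+B^2+B\sqrt{\log T}\le\beta_t^2\le C\sqrt P\qquad(\sqrt T\le t\le T),
\end{equation}
with $B_v$ in place of $B$ for the variance fit. From now on $t$ ranges over $[\sqrt T,T]$.

\smallskip
\textit{Step 1: Most levels are nearly correct.} Apply Lemma~\ref{lem:mix} to the variance fit with $\alpha=1/\log T$. On the resulting event, \eqref{eq:slack} and $\Gamma^v_{t-1}\le\Gamma^v_t$ give $\|\mu^v_{t-1}-\V\|_{t-1}\le\beta^v_t$. Therefore
\begin{equation}\label{eq:levels}
\nu\le\hat u_t\le\nu+P\sigma^v_{t-1},\qquad\|\mu^v_{t-1}\|\le P .
\end{equation}
Call round $s\le T$ \emph{familiar} if $\bar\sigma_{s-1}(x_s)$ and $\sigma^v_{s-1}(x_s)$ are both at most $P^{-3}$, and \emph{new} otherwise. This label is predictable. By \eqref{eq:potential}, every run has at most $CP^{13/2}\le P^7$ new rounds. Define
\[
(\xi_s^0,u_s^0):=\begin{cases}(\xi_s,\ \nu(x_s)+P^{-2})&\text{if $s$ is familiar},\\ (0,\ 2\bar u)&\text{if $s$ is new}.\end{cases}
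\]
These levels are predictable and lie in $[\nu_0,2\bar u]$. Under \eqref{eq:levels}, we have $\hat u_t(x_s)\le u_s^0$ for all $s\le t$, because $\sigma^v_{t-1}\le\sigma^v_{s-1}$.

\smallskip
\textit{Step 2: A predictable fit.} A superscript $0$ marks the fit with kernel $k$, data $f(x_s)+\xi^0_s$ and levels $u^0_s$. We claim that
\begin{equation}\label{eq:drift}
\E_{s-1}\big[M^0_s/M^0_{s-1}\big]\le1+1/T\qquad\text{whenever }M^0_{s-1}\le\log T .
\end{equation}
In a new round the ratio \eqref{eq:ratio} is at most $1$. In a familiar round, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives a constant $c_1>0$ such that
\[
\E_{s-1}e^{\omega\xi_s}\le\exp\big(\tfrac12\omega^2\nu(x_s)e^{|\omega|\sqrt\chi}\big)\le e^{\omega^2u_s^0/2}\qquad\text{for }|\omega|\le c_1P^{-2}.
\]
So the values $|Z|\le c_1\nu_0P^{-2}$ in \eqref{eq:ratio} contribute at most $1$ to \eqref{eq:drift}. By \eqref{eq:sigma}, the standard deviation of $Z$ is at most $\sqrt2\,\bar\sigma_{s-1}(x_s)\le\sqrt2P^{-3}$. By \eqref{eq:M} and \eqref{eq:sigma}, its mean has modulus at most $CP^{1/4}P^{-3}$. The remaining values of $Z$ thus have probability at most $2e^{-P^2/C}=o(1/T)$. The integrand never exceeds $e^{\chi/(2\nu_0)}$, since $2Z\xi_s-Z^2\le\xi_s^2$. This proves \eqref{eq:drift}.

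Stop $M^0$ when it first exceeds $\log T$, or at time $T$. By \eqref{eq:drift} the stopped value has mean at most $e$. So $M^0$ stays at most $\log T$ up to time $T$, except with probability at most $e/\log T$. On this event, \eqref{eq:square} and \eqref{eq:M} give
\begin{equation}\label{eq:ref}
\Lambda^0_t(g)-\|f+g\|^2\le\Gamma^0_t+2\log\log T\qquad\text{for all }g\in\HH_k .
\end{equation}

\smallskip
\textit{Step 3: A bound for all possible refits.} Write $\psi(x):=k^v(\cdot,x)$. Let $\mathcal F$ consist of the functions $g/u$ and $g/u-g/(\nu+P^{-2})$, where $\|g\|_{\HH_k}\le P$ and
\[
u(x)=\langle\theta,\psi(x)\rangle+\|A\psi(x)\|\quad\text{clipped to }[\nu_0,\bar u],\qquad\|\theta\|\le P,\quad\|A\|_{\mathrm{op}}\le P .
\]
By \eqref{eq:sigma}, the function $\hat u_t$ has this form when \eqref{eq:levels} holds.

For $n\ge P$, the class $\mathcal F$ has a deterministic $1/n$-net in the supremum norm, of log-cardinality at most $C(\log n)^{2m+1}$. To see this, apply Lemma~\ref{lem:rank} with $n^8$. Up to an isometry, each of the two feature maps is then a direct sum of a part in $\mathbb R^D$, with $D\le C(\log n)^m$, and a part of norm at most $n^{-4}$. Dropping the latter parts changes a member of $\mathcal F$ by at most $CP^2n^{-4}\le1/(2n)$. What remains is specified by two vectors in $\mathbb R^D$ and a $D\times D$ matrix, namely the square root of the compression of $A^*A$. All their entries lie in $[-P,P]$. Rounding these entries to multiples of $n^{-C}$ gives the net.

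Let $J\subseteq\{1,\dots,T\}$ be a predictable set with $|J|\le n$, and let $0<\tau\le n$. Below, sums run over $s\in J$ with $s\le t$. For each $h'$ in the net, Hoeffding's lemma shows that
\[
\exp\Big(\frac\tau\chi\sum\big(h'(x_s)\xi_s-\tfrac\tau2h'(x_s)^2\big)\Big)
\]
is a supermartingale. Apply Ville's inequality and a union bound, and pass from $h'$ to a nearby $h$ using $h'^2\le2h^2+2n^{-2}$. With probability at least $1-1/n$, for all $t$ and all $h\in\mathcal F$,
\begin{equation}\label{eq:unif}
\sum h(x_s)\xi_s\le\tau\sum h(x_s)^2+C\tau^{-1}(\log n)^{2m+1}+C .
\end{equation}
We use this for the new rounds with $(n,\tau)=(P^7,\nu_0/4)$, and for the familiar rounds with $(n,\tau)=(T,P)$.

\smallskip
\textit{Step 4: Comparison.} The four events above hold together with probability at least $1-6/\log T$. Work on their intersection, and let unmarked symbols refer to the algorithm's fit at time $t$. For $\|g\|_t\le P$, we bound $\Lambda_t(g)-\Lambda^0_t(g)$ round by round.

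A new round contributes at most $2h(x_s)\xi_s-\nu_0h(x_s)^2/2$, where $h=g/\hat u_t\in\mathcal F$. By \eqref{eq:unif}, these terms total at most $C(\log\log T)^{2m+1}$.

A familiar round contributes at most $2h(x_s)\xi_s$, where now $h=g/\hat u_t-g/(\nu+P^{-2})\in\mathcal F$. Here $\nu(x_s)\le\hat u_t(x_s)\le\nu(x_s)+P^{-2}$, so
\[
\sum_{s\text{ familiar}}h(x_s)^2\le CP^{-4}\|g\|_t^2\le CP^{-2}.
\]
By \eqref{eq:unif}, these terms total at most $C$.

Since $u^0_s\ge\hat u_t(x_s)$, we also have $\Gamma^0_t\le\Gamma_t$. Combining these bounds with \eqref{eq:ref} and \eqref{eq:slack} gives, for large $T$,
\[
\Lambda_t(g)-\|f+g\|^2\le\Gamma_t+C(\log\log T)^{2m+1}\le\beta_t^2-B^2\qquad\text{whenever }\|g\|_t\le P .
\]
Suppose that $N:=\|\mu_t-f\|_t>\beta_t$, and take $g=\beta_t(\mu_t-f)/N$. Then $\|g\|_t=\beta_t\le P$, while by \eqref{eq:square} the left side equals $2N\beta_t-\beta_t^2-\|f\|^2>\beta_t^2-B^2$. This contradiction, together with \eqref{eq:levels}, proves \eqref{eq:block}. \hfill$\square$

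\end{document}
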